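# Log-Euclidean Slicing Is Optimal for High-Dimensional Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced-Wasserstein distances between distributions of covariance matrices usually rely on the Log-Euclidean metric, which underestimates the Affine-Invariant distance between matrices that do not commute. We ask whether any other choice of slices can recover what is lost, and prove that in high dimension none can. Every pair of $d\times d$ positive definite matrices has a commuting counterpart which all orthogonally invariant Lipschitz slicings of a given finite order measure in almost the same way. Consequently, on matrices with spectrum in $[1,\kappa]$, the least distortion of the Affine-Invariant distance over all slicings converges to exactly $(\kappa-1)/(\sqrt\kappa\log\kappa)$ as $d\to\infty$. This is the distortion of the matrix logarithm. For Hilbertian distances we also locate the transition: the logarithm is asymptotically optimal when $\kappa/d\to0$, and an explicit kernel beats it by an unbounded factor when $\kappa/d\to\infty$.

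## 1. Introduction

Many learning methods for M/EEG recordings represent a signal by covariance matrices (Barachant et al., 2012; Sabbagh et al., 2019). The sensors observe an unknown linear mixture of sources. This favors the Affine-Invariant metric on symmetric positive definite (SPD) matrices (Pennec et al., 2006), which is unchanged by invertible mixing. It is often replaced by the flat Log-Euclidean metric (Arsigny et al., 2006), which is cheaper and agrees with it on commuting matrices.

Bonet et al. (2023) made this replacement to extend the Sliced-Wasserstein distance (Rabin et al., 2011) to SPD matrices, and obtained the distance SPDSW. They noted the loss on non-commuting matrices and asked whether slices adapted to the Affine-Invariant geometry could do better. Their horospherical variant HSPDSW, developed further by Bonet et al. (2025), brought no gain in their experiments. That leaves every other family of slices, including nonlinear and learned ones (Kolouri et al., 2019).

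Existing results do not settle the question. Feragen et al. (2015) showed that the Affine-Invariant distance is not exactly Hilbertian, and Li (2026) studied the failure of its Matérn kernels. Sharon & Wendland (2026) determined the worst-case loss of the logarithm itself, which is about $\sqrt\kappa/\log\kappa$ for condition number $\kappa$. For fixed $d$, the embeddings of Tessera (2011) lose only a power of the logarithm of the distance at large scales. This suggests that the Log-Euclidean metric is a very poor choice. We show that the conclusion is reversed when the dimension is large.

**Contributions.**

- We prove that invariant slicings of any finite order are asymptotically blind to non-commutativity, uniformly in the condition number (Theorem 2.3).
- We deduce that the Log-Euclidean metric is asymptotically the largest invariant sliced metric below the Affine-Invariant one, and the only one that is exact on commuting pairs (Corollary 2.4).
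- We compute the exact high-dimensional limit of the optimal distortion for every $p\in[1,\infty)$, and show that SPDSW attains it (Theorem 2.5).
- For $p\le2$, we show that optimality ends at $\kappa\asymp d$, and we construct a better slicing beyond that point (Theorem 3.1).

## 2. Sliced discrepancies on SPD matrices

This section defines the class of all slicings and describes its behavior in high dimension. All proofs are in Appendix A.

### 2.1. General Sliced-Wasserstein discrepancies

Fix $p\in[1,\infty)$. A *slicing* of a compact metric space $\mathcal X$ consists of a probability space $(\Theta,\lambda)$ and a jointly measurable real function $(\theta,X)\mapsto t^\theta(X)$. It defines

$$\mathrm{SW}_{t,p}^p(\mu,\nu)=\int_\Theta W_p^p(t^\theta_\#\mu,t^\theta_\#\nu)\,\mathrm d\lambda(\theta).$$

Its *ground metric* is the pseudo-metric

$$\rho(X,Y)=\mathrm{SW}_{t,p}(\delta_X,\delta_Y)=\|t(X)-t(Y)\|_{L^p(\lambda)}.$$

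Pushing a coupling $\Gamma$ of $\mu$ and $\nu$ through each slice gives

$$\mathrm{SW}_{t,p}^p(\mu,\nu)\le\int\rho^p\,\mathrm d\Gamma. \tag{1}$$

Every Lipschitz map into $L^p$ has a jointly measurable version, so our results also concern arbitrary embeddings into $L^p$. A continuous map $\Phi$ into a Hilbert space gives a slicing of every order with $\rho(X,Y)=\|\Phi(X)-\Phi(Y)\|$. Indeed, one takes a suitable multiple of the centered Gaussian process with covariance $\langle\Phi(X),\Phi(Y)\rangle$.

### 2.2. Background on SPD matrices

The Affine-Invariant and Log-Euclidean distances are

$$d_{AI}(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F,\qquad d_{LE}(X,Y)=\|\log X-\log Y\|_F .$$

We write $W_p^{AI}$ and $W_p^{LE}$ for the corresponding Wasserstein distances. We have $d_{AI}=d_{LE}$ on commuting pairs, and in general (Bhatia, 2007, Section 6.1)

$$d_{LE}\le d_{AI},\qquad d_{AI}(X^\alpha,Y^\alpha)\le\alpha\, d_{AI}(X,Y)\quad(0\le\alpha\le1). \tag{2}$$

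For $d\ge2$ and $\kappa>1$, we work on

$$\mathcal B_{d,\kappa}=\{X\in S_d^{++}(\mathbb R):\ I\preceq X\preceq\kappa I\}.$$

By scaling, this covers any spectral window whose endpoints have ratio $\kappa$. Throughout,

$$\omega=\log\kappa,\qquad\sigma=\sinh\frac\omega2,\qquad\Lambda(\kappa)=\frac{2\sigma}{\omega}=\frac{\kappa-1}{\sqrt\kappa\,\log\kappa},\qquad R=\omega\sqrt d .$$

The number $R$ is the diameter of $\mathcal B_{d,\kappa}$ for both distances.

**Proposition 2.1.** *On $\mathcal B_{d,\kappa}$,*

$$d_{AI}\le2\sqrt d\,\operatorname{arsinh}\Big(\frac{\Lambda(\kappa)\,d_{LE}}{2\sqrt d}\Big)\le\Lambda(\kappa)\,d_{LE}. \tag{3}$$

*For an orthogonal projection $P$, put $X_P=I+(\kappa-1)P$. Then*

$$d_{AI}(X_P,X_Q)=2\,\|\operatorname{arsinh}(\sigma(P-Q))\|_F,\qquad d_{LE}(X_P,X_Q)=\omega\|P-Q\|_F. \tag{4}$$

The bound $d_{AI}\le\Lambda(\kappa)d_{LE}$ is known (Sharon & Wendland, 2026). Our question is whether some other map improves on it.

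**Definition 2.2.** A slicing of $\mathcal B_{d,\kappa}$ is *admissible* if $\rho\le d_{AI}$. It is *invariant* if $\rho(UXU^T,UYU^T)=\rho(X,Y)$ for all $U\in O(d)$. The *distortion* of an admissible slicing is $\sup_{X\ne Y}d_{AI}(X,Y)/\rho(X,Y)$. We denote by $D_p(d,\kappa)$ the infimum of the distortions of all admissible slicings of order $p$, invariant or not.

By (1), admissibility is equivalent to $\mathrm{SW}_{t,p}\le W_p^{AI}$. It is only a normalization of the Lipschitz constant. Distortion is tested on Dirac masses, so a lower bound applies to every class of distributions that contains them.

SPDSW and HSPDSW are admissible and invariant. Any slicing can be made invariant by using the slices $X\mapsto t^\theta(UXU^T)$ with $U$ Haar distributed. This *symmetrization* preserves admissibility and does not increase distortion.

### 2.3. Construction of a commuting model

Our main result says that a slicing is asymptotically determined by its values on diagonal matrices.

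**Theorem 2.3.** *For every $p\in[1,\infty)$ and $\varepsilon>0$, there is $d_0=d_0(p,\varepsilon)$ with the following property. Let $d\ge d_0$, $\kappa>1$ and $X,Y\in\mathcal B_{d,\kappa}$. Then there are diagonal matrices $X',Y'\in\mathcal B_{d,\kappa}$ such that*

$$|\rho(X,Y)-\rho(X',Y')|\le\varepsilon R$$

*simultaneously for all admissible invariant slicings of order $p$.*

The construction is explicit. We group the eigenvalues of $X$ and of $Y$ into a bounded number of blocks, with spectral projections $P_a$ and $Q_b$. The diagonal pair then has about $\operatorname{Tr}(P_aQ_b)$ coordinates on which $X'$ takes the $a$-th value of $X$ and $Y'$ takes the $b$-th value of $Y$. This use of eigenvector overlaps follows the construction of Nussbaum & Szkoła (2009) in quantum hypothesis testing.

The proof associates a Markov operator on $O(d)$ with each of the two pairs and shows that these operators are close in norm. In low degrees, this follows from the asymptotic orthogonality of pairings, familiar from Weingarten calculus (Collins & Śniady, 2006). High degrees are suppressed by the random reflection walk, whose mixing was studied by Porod (1996). A reflection changes a matrix by rank at most two, so it costs little in $d_{AI}$. A last step converts closeness of operators on $L^2$ into closeness of $p$-th moments.

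Averaging embeddings over a group is classical (Aharoni et al., 1985), and so is deriving distortion bounds by Fourier analysis (Khot & Naor, 2006). Norm comparisons between double-coset averages appear in Lafforgue (2008).

### 2.4. Optimality of SPDSW

SPDSW uses the slices $t^A(X)=\operatorname{Tr}(A\log X)$, with $A$ uniform on the Frobenius unit sphere of symmetric matrices. Its ground metric is a constant multiple of $d_{LE}$. We rescale it so that $\rho=d_{LE}$.

**Maximality and uniqueness.** Theorem 2.3 applies to SPDSW and to any competitor with the same diagonal pair. This gives a comparison for every pair of matrices.

**Corollary 2.4.** *Let $d\ge d_0(p,\varepsilon)$ and $\kappa>1$. Every admissible invariant slicing of order $p$ satisfies*

$$\rho\le d_{LE}+2\varepsilon R,\qquad \mathrm{SW}_{t,p}(\mu,\nu)\le W_p^{LE}(\mu,\nu)+2\varepsilon R$$

*for all probability measures $\mu,\nu$ on $\mathcal B_{d,\kappa}$. If in addition $\rho=d_{AI}$ on diagonal pairs, then $|\rho-d_{LE}|\le2\varepsilon R$ on all pairs.*

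For fixed $\kappa$, the gap $d_{AI}-d_{LE}$ reaches a fixed fraction of $R$, by (4). No admissible invariant slicing recovers a fixed fraction of such a gap as $d\to\infty$. The restriction $p<\infty$ is necessary, since the supremum of the increments of all Busemann functions equals $d_{AI}$.

**Distortion.** We can now identify the optimal constant, with no invariance assumption.

**Theorem 2.5.** *For every $p\in[1,\infty)$ and $\kappa>1$, SPDSW has distortion $\Lambda(\kappa)$ in every dimension $d\ge2$, and*

$$\lim_{d\to\infty}D_p(d,\kappa)=\sup_{d\ge2}D_p(d,\kappa)=\frac{\kappa-1}{\sqrt\kappa\,\log\kappa}.$$

**Sampling the directions.** The uniform law matters here. Bonet et al. (2023) define SPDSW with it, but sample $A=V\operatorname{diag}(\theta)V^T$ with $V$ Haar distributed and $\theta$ uniform on $S^{d-1}$. These are different laws. With $S=\log X-\log Y$ and $v$ uniform on $S^{d-1}$, their sampler gives

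$$\mathbb E\operatorname{Tr}(AS)^2=\mathbb E(v^TSv)^2=\frac{2\|S\|_F^2+(\operatorname{Tr}S)^2}{d(d+2)}.$$

Comparing scalar and traceless diagonal $S$ shows that its distortion for $p=2$ is at least $\sqrt{(d+2)/2}$. The cheaper sampler that they mention, $A=(Z+Z^T)/\|Z+Z^T\|_F$ with $Z$ standard Gaussian, is exactly uniform. It is the one that attains Theorem 2.5.

## 3. From High Dimension to Ill-Conditioned Matrices

Theorem 2.5 keeps $\kappa$ fixed, whereas the condition number of a covariance matrix can exceed its size. The next result is non-asymptotic and shows that the relevant parameter is the ratio of the two.

**Theorem 3.1.** *Let $d\ge2$, $\kappa>1$ and $\gamma=\kappa/d$. There is a universal constant $C$ such that:*

1. *$D_2(d,\kappa)\ge(1-6\sqrt\gamma)\,\Lambda(\kappa)$.*
2. *For $1\le p\le2$, $\;D_p(d,\kappa)\ge\dfrac{\operatorname{arsinh}\sqrt\gamma}{65\sqrt\gamma}\,\Lambda(\kappa)$.*
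3. *For $\gamma\ge e$ and $1\le p<\infty$, $\;D_p(d,\kappa)\le C\,\dfrac{\log^2\gamma}{\sqrt\gamma}\,\Lambda(\kappa)$.*

**The transition.** For $p\le2$, SPDSW stays within a bounded factor of the best slicing if and only if $\kappa/d$ stays bounded. Beyond that point, parts 2 and 3 determine the optimal distortion up to a factor $O(\log\gamma)$.

**A better kernel.** Part 3 is attained by Gaussian slices with covariance proportional to

$$\operatorname{Tr}(\log X\log Y)+\frac1{\alpha^2}\,\frac{\det(X^\alpha Y^\alpha)^{1/4}}{\det\big((X^\alpha+Y^\alpha)/2\big)^{1/2}},\qquad\alpha=\frac{\log(\kappa/d)}{\log\kappa}. \tag{5}$$

The second term is the Bhattacharyya kernel between centered Gaussian laws (Jebara et al., 2004), applied after a power deformation as in Thanwerdas & Pennec (2019). Part 3 also shows that the additive error in Corollary 2.4 cannot be dropped in any dimension.

## 4. Conclusion

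The Log-Euclidean metric is usually justified as a convenient approximation. In high dimension it is the optimal approximation of the Affine-Invariant distance by slicing or by Hilbert embedding, and its loss on non-commuting matrices is unavoidable. For $p\le2$, large improvements exist exactly when the condition number is much larger than the dimension.

We have not estimated $d_0(p,\varepsilon)$, closed the logarithmic gap in Theorem 3.1, or proved its lower bounds for $p>2$. Whether (5) improves prediction on M/EEG data is an experimental question that we do not address.

## A. Proofs

### A.1. Proof of Proposition 2.1

Write $X=\sum_ie^{s_i}u_iu_i^T$ and $Y=\sum_je^{s'_j}v_jv_j^T$ in orthonormal eigenbases. Let $e^{\ell_i}$ be the eigenvalues of $X^{-1}Y$, and define $\Delta(X,Y)^2=\operatorname{Tr}(X^{-1}Y+Y^{-1}X-2I)$. Then

$$\Delta(X,Y)^2=\sum_i4\sinh^2\frac{\ell_i}2=\sum_{i,j}\langle u_i,v_j\rangle^2\,4\sinh^2\frac{s_i-s'_j}2. \tag{6}$$

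We also have $d_{AI}^2=\sum_i\ell_i^2$ and $d_{LE}^2=\sum_{i,j}\langle u_i,v_j\rangle^2(s_i-s_j')^2$. Since $|s_i-s'_j|\le\omega$ and $\sinh(x)/x$ increases on $(0,\infty)$,

$$d_{AI}\le\Delta\le\Lambda(\kappa)\,d_{LE}.$$

The function $y\mapsto\sinh^2\sqrt y$ is increasing and convex, because its power series has nonnegative coefficients. Jensen's inequality gives $\sinh\big(d_{AI}/(2\sqrt d)\big)\le\Delta/(2\sqrt d)$, which proves (3).

For (4), let $M=X_P^{-1}X_Q$. Since $X_P^{-1}=I-(1-\kappa^{-1})P$,

$$M+M^{-1}-2I=-(X_P^{-1}-X_Q^{-1})(X_P-X_Q)=4\sigma^2(P-Q)^2 .$$

Comparing eigenvalues gives the first formula. The second follows from $\log X_P=\omega P$. ∎

We will also use a simple rank bound. Let $Z\in\mathcal B_{d,\kappa}$, and let $w$ be a product of $N$ hyperplane reflections. Then $wZw^T-Z$ has rank at most $2N$. Thus at most $2N$ eigenvalues of $Z^{-1}wZw^T$ differ from $1$, and all lie in $[\kappa^{-1},\kappa]$. Hence

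$$d_{AI}(Z,wZw^T)\le\omega\sqrt{2N}. \tag{7}$$

### A.2. Proof of Theorem 2.3

We need three lemmas. For an irreducible unitary representation $\pi$ of $O(d)$, let $\tau$ be the normalized trace, and put

$$\chi_\pi=\operatorname{Re}\tau\circ\pi,\qquad L_{ij}=\mathrm d\pi(E_{ij}-E_{ji}),\qquad J=-\mathrm iL_{12},\qquad v_\pi=\tau(J^2).$$

The operators $L_{ij}$ are skew-adjoint. By Schur's lemma,

$$-\sum_{i,j}L_{ij}^2=c\,\mathrm{Id},\qquad c=d(d-1)v_\pi .$$

**Lemma A.1.** *For $d\ge2$ and every hyperplane reflection $r$,*

$$1-\chi_\pi(r)\ge\frac{v_\pi}{1+9v_\pi}.$$

*Proof.* We first show that

$$\tau(J^4)\le v_\pi+9v_\pi^2. \tag{8}$$

Let $x,y$ be independent standard Gaussian vectors in $\mathbb R^d$. The operator $\sum_{i,j}x_iy_jL_{ij}$ is unitarily conjugate to $|x\wedge y|\,L_{12}$. Moreover $\mathbb E|x\wedge y|^4\ge(\mathbb E|x\wedge y|^2)^2=d^2(d-1)^2$. Wick's formula therefore gives

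$$d^2(d-1)^2\,\tau(J^4)\le\sum_{\mathsf p,\mathsf q}S(\mathsf p,\mathsf q).$$

Here $\mathsf p,\mathsf q$ range over the pairings $\mathsf a=(12)(34)$, $\mathsf b=(14)(23)$ and $\mathsf c=(13)(24)$. The term $S(\mathsf p,\mathsf q)$ is the sum of $\tau(L_{i_1j_1}L_{i_2j_2}L_{i_3j_3}L_{i_4j_4})$ over all indices with $i$ constant on the pairs of $\mathsf p$ and $j$ constant on the pairs of $\mathsf q$.

Suppose that neither pairing is $\mathsf a$. Then the four indices of the first two factors are free, and those of the last two factors are a fixed rearrangement of them. Cauchy–Schwarz gives

$$|S(\mathsf p,\mathsf q)|\le\sum_{i,j,k,l}\tau\big((L_{ij}L_{kl})^*L_{ij}L_{kl}\big)=c^2 .$$

A cyclic shift of the factors exchanges $\mathsf a$ and $\mathsf b$ and fixes $\mathsf c$. So the same bound holds when neither pairing is $\mathsf b$. This covers seven terms, and the two remaining ones both equal $S(\mathsf a,\mathsf b)$.

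Put $M_{jk}=\sum_iL_{ij}L_{ik}$. Then

$$S(\mathsf a,\mathsf b)=\sum_{j,k}\tau(M_{jk}M_{kj}),\qquad S(\mathsf a,\mathsf c)=\sum_{j,k}\tau(M_{jk}^2).$$

For distinct $i,j,k$ we have $[L_{ij},L_{ik}]=-L_{jk}$, so $M_{jk}-M_{kj}=-(d-2)L_{jk}$. Consequently

$$S(\mathsf a,\mathsf b)-S(\mathsf a,\mathsf c)=-\frac12\sum_{j,k}\tau\big((M_{jk}-M_{kj})^2\big)=\frac{(d-2)^2c}2 .$$

The nine terms thus sum to at most $9c^2+(d-2)^2c$, which proves (8).

All reflections are conjugate, so we may take $r=\operatorname{diag}(-1,1,\dots,1)$. For every $\varphi$, the matrix $r\exp(\varphi(E_{12}-E_{21}))$ is again a reflection. Averaging over $\varphi\in[0,2\pi]$ gives

$$\chi_\pi(r)=\operatorname{Re}\tau(\pi(r)\Pi_0)\le\tau(\Pi_0),$$

where $\Pi_0$ is the orthogonal projection onto $\ker J$. By Cauchy–Schwarz, $v_\pi^2\le\tau(J^4)\,(1-\tau(\Pi_0))$. Together with (8), this proves the lemma when $v_\pi>0$. The case $v_\pi=0$ is trivial. ∎

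We next recall three standard facts (Goodman & Wallach, 2009), for $d\ge3$.

- **(F1)** An irreducible representation of $SO(d)$ has an integer highest weight $\xi=(\xi_1,\dots,\xi_{\lfloor d/2\rfloor})$, with $|\xi_i|$ non-increasing. Only the last entry can be negative, and only when $d$ is even. The representation occurs in $(\mathbb C^d)^{\otimes|\xi|}$, where $|\xi|=\sum_i|\xi_i|$. On it, $-\sum_{i<j}L_{ij}^2$ is the scalar $c_\xi=\sum_i\xi_i(\xi_i+d-2i)$.
- **(F2)** An irreducible representation $\pi$ of $O(d)$ restricts to one or two such representations, with the same $|\xi|$ and $c_\xi$. We write $\deg\pi=|\xi|$.
- **(F3)** For $j<d$, the $SO(d)$-invariant tensors of order $j$ are spanned by the tensor products of copies of the identity matrix, placed along a pairing of the $j$ slots. For odd $j<d$, only the zero tensor is invariant.

Since $\xi_i^2\ge|\xi_i|$, Chebyshev's sum inequality gives $c_\xi\ge\sum_i|\xi_i|(d-2i+1)\ge|\xi|\,d/2$. Therefore

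$$v_\pi=\frac{2c_\xi}{d(d-1)}\ge\frac{\deg\pi}d. \tag{9}$$

Fix an integer $m\ge1$ and $\eta>0$. For $d\ge m$, split the coordinates into $m$ consecutive blocks of sizes $d_a\in\{\lfloor d/m\rfloor,\lceil d/m\rceil\}$, so that $d/(2m)\le d_a\le2d/m$. Let $P_a$ be the coordinate projections onto the blocks, and let $H=\prod_aSO(d_a)$. Take the following independent random elements:

- $U$, Haar distributed on $O(d)$;
- $h$ and $h'$, Haar distributed on $H$;
- $w$, a product of $N$ independent uniform reflections, where $N$ is Poisson with mean $\eta^2d$.

For $g\in SO(d)$, set $z_g=hwgh'$.

**Lemma A.2.** *There is a sequence $\delta_d\to0$, depending only on $m$ and $\eta$, with the following property. For every $g\in SO(d)$ there is a signed permutation matrix $g'\in SO(d)$ such that*

$$\big|\mathbb E\,u(U)v(Uz_g)-\mathbb E\,u(U)v(Uz_{g'})\big|\le\delta_d\|u\|_2\|v\|_2\qquad\text{for all }u,v\in L^2(O(d);\mathbb C).$$

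*Proof.* **Choice of $g'$.** The nonnegative matrix $n_{ab}(g)=\operatorname{Tr}(P_agP_bg^T)$ has integer row sums $d_a$ and column sums $d_b$. By integrality of network flows, its entries can be rounded up or down to integers $n'_{ab}$ with the same sums. Choose a permutation that sends exactly $n'_{ab}$ coordinates of block $b$ into block $a$. Changing one sign if necessary gives $g'\in SO(d)$ with

$$|n_{ab}(g)-n_{ab}(g')|\le1 .$$

By Schur's lemma, the mean of $\pi$ at a uniform reflection is $\chi_\pi(r)\,\mathrm{Id}$. By the Peter–Weyl theorem, it therefore suffices to bound

$$\sup_\pi\ e^{-\eta^2d(1-\chi_\pi(r))}\,\big\|\Pi\,(\pi(g)-\pi(g'))\,\Pi\big\|, \tag{10}$$

where $\Pi$ is the orthogonal projection onto the $H$-invariant vectors. Fix an integer $n\ge2$ and suppose that $d>2mn$.

**High degrees.** If $\deg\pi>n$, then (9) and Lemma A.1 give $1-\chi_\pi(r)\ge n/(10d)$. These representations contribute at most $2e^{-\eta^2n/10}$ to (10).

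**Low degrees.** Since $H$, $g$ and $g'$ lie in $SO(d)$, facts (F1) and (F2) reduce the case $\deg\pi\le n$ to the tensor powers of order $j\le n$. Decompose each tensor factor into blocks and apply (F3) to each $SO(d_a)$.

We find that $\Pi=0$ for odd $j$. For $j=2q$, its range is spanned by the vectors $e_{\mathsf p,\mathbf a}$ defined as follows. Here $\mathsf p$ is a pairing of the slots, $\mathbf a$ assigns a block to each pair, and a pair with block $a$ carries the tensor $P_a/\sqrt{d_a}$. The number of these vectors does not depend on $d$.

The inner product $\langle e_{\mathsf p,\mathbf a},g^{\otimes j}e_{\mathsf q,\mathbf b}\rangle$ factors over the alternating cycles of $\mathsf p\cup\mathsf q$. With $Q_b=gP_bg^T$, a cycle of length $2l$ contributes

$$\frac{\operatorname{Tr}(P_{a_1}Q_{b_1}\cdots P_{a_l}Q_{b_l})}{\prod_{i=1}^l\sqrt{d_{a_i}d_{b_i}}}.$$

Each trace has absolute value at most $d$. There are two cases.

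- If $\mathsf p\ne\mathsf q$, there are at most $q-1$ cycles. The inner product is then at most $(2m)^q/d$ in absolute value.
- If $\mathsf p=\mathsf q$, the inner product is a product of $q$ factors $n_{ab}(g)/\sqrt{d_ad_b}\in[0,1]$. It changes by at most $2mq/d$ when $g$ is replaced by $g'$.

Applied to the identity matrix, this computation shows that the Gram matrix of the vectors $e_{\mathsf p,\mathbf a}$ is $\mathrm{Id}+O_{m,n}(1/d)$. Applied to $g$ and $g'$, it shows that all inner products $\langle e_{\mathsf p,\mathbf a},(g^{\otimes j}-g'^{\otimes j})e_{\mathsf q,\mathbf b}\rangle$ are $O_{m,n}(1/d)$. Hence, uniformly in $g$,

$$\|\Pi(g^{\otimes j}-g'^{\otimes j})\Pi\|=O_{m,n}(1/d).$$

Let $\delta_d$ be the supremum of (10) over $g$. We have shown that $\limsup_d\delta_d\le2e^{-\eta^2n/10}$ for every $n$, so $\delta_d\to0$. ∎

**Lemma A.3.** *For every $p\in[1,\infty)$ and $\varepsilon>0$, there is $\delta>0$ with the following property. Let $(A,B)$ and $(A',B')$ be pairs of real random variables with finite $p$-th moments, where $A'$ has the law of $A$ and $B'$ has the law of $B$. Suppose that*

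$$|\mathbb E\,u(A)v(B)-\mathbb E\,u(A')v(B')|\le\delta\,\|u(A)\|_2\|v(B)\|_2$$

*for all complex Borel functions $u,v$ for which these norms are finite. Then*

$$\big|\,\mathbb E|A-B|^p-\mathbb E|A'-B'|^p\big|\le\varepsilon\,(\mathbb E|A|^p+\mathbb E|B|^p).$$

*Proof.* Since the marginals agree, we may replace $|a-b|^p$ by $\Psi(a,b)=|a-b|^p-|a|^p-|b|^p$. This function vanishes when $ab=0$. When $ab$ has sign $\pm$,

$$\Psi(a,b)=|ab|^{p/2}f_\pm(\log|a/b|),\qquad f_\pm(x)=|e^{x/2}\mp e^{-x/2}|^p-2\cosh\frac{px}2 .$$

The functions $f_\pm(x)/\cosh(px/2)$ are continuous and tend to $0$ as $|x|\to\infty$. We can therefore choose $\tilde f_\pm\in C_c^\infty(\mathbb R)$ such that the corresponding function $\tilde\Psi$ satisfies

$$|\Psi-\tilde\Psi|\le\frac\varepsilon4(|a|^p+|b|^p).$$

Write $\tilde f_\pm(x)=\int F_\pm(\zeta)e^{\mathrm i\zeta x}\,\mathrm d\zeta$ with $F_\pm$ integrable. Let $a_+$ and $a_-$ denote the positive and negative parts of $a$, and read powers of zero as zero. Then

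$$\tilde\Psi(a,b)=\sum_{s,s'\in\{+,-\}}\int F_{ss'}(\zeta)\,a_s^{\,p/2+\mathrm i\zeta}\,b_{s'}^{\,p/2-\mathrm i\zeta}\,\mathrm d\zeta ,$$

where $ss'$ is the product of the signs. Apply the hypothesis to each integrand. The two expectations of $\tilde\Psi$ differ by at most

$$2\delta\,(\|F_+\|_1+\|F_-\|_1)\,(\mathbb E|A|^p\,\mathbb E|B|^p)^{1/2}.$$

The lemma follows as soon as $\delta(\|F_+\|_1+\|F_-\|_1)\le\varepsilon/2$. ∎

**Proof of Theorem 2.3.** Choose $m$ and $\eta$ such that $2\sqrt{2/m}+2\sqrt2\,\eta\le\varepsilon/2$. Below, $o(1)$ denotes a quantity that tends to $0$ as $d\to\infty$ and otherwise depends only on $p,m,\eta$.

*Rounding the spectra.* Sort the eigenvalues of $X$, and replace those in each of the $m$ blocks by the smallest one in the block. The new matrix lies in $\mathcal B_{d,\kappa}$ and commutes with $X$. The oscillations of the log-eigenvalues over the blocks sum to at most $\omega$, so it is within $\omega\sqrt{2d/m}=R\sqrt{2/m}$ of $X$ for $d_{AI}$. Do the same for $Y$.

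After a common orthogonal conjugation, the rounded pair is $(X_0,gY_0g^T)$, where $g\in SO(d)$ and $X_0,Y_0$ are linear combinations of the $P_a$. Take $g'$ from Lemma A.2, and set

$$X'=X_0,\qquad Y'=g'Y_0g'^T .$$

These matrices are diagonal, lie in $\mathcal B_{d,\kappa}$, and do not depend on the slicing. For any admissible invariant slicing,

$$|\rho(X,Y)-\rho(X_0,gY_0g^T)|\le2R\sqrt{2/m}. \tag{11}$$

*Adding reflections.* Put $G(g)=\big(\mathbb E\,\rho(X_0,wgY_0g^Tw^T)^p\big)^{1/p}$. The variable $N/(\eta^2d)$ tends to $1$ in every finite moment. So (7) and Minkowski's inequality give

$$|G(g)-\rho(X_0,gY_0g^T)|\le\omega\,\|\sqrt{2N}\|_p=(\sqrt2\,\eta+o(1))R, \tag{12}$$

and the same holds for $g'$.

*Comparing the two pairs.* Subtracting $t^\theta(I)$ from each slice, we may assume that $\|t(Z)\|_{L^p(\lambda)}\le R$ on $\mathcal B_{d,\kappa}$. The group $H$ commutes with $X_0$ and $Y_0$, so invariance and Fubini's theorem give

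$$G(g)^p=\int_\Theta\mathbb E\,\big|t^\theta(UX_0U^T)-t^\theta\big((Uz_g)Y_0(Uz_g)^T\big)\big|^p\,\mathrm d\lambda(\theta).$$

Both $Uz_g$ and $Uz_{g'}$ are Haar distributed. By Lemma A.2, for almost every $\theta$, the pairs of real random variables arising from $g$ and $g'$ satisfy the hypothesis of Lemma A.3 with $\delta=\delta_d$. Integrating its conclusion over $\theta$ yields $|G(g)^p-G(g')^p|\le o(1)R^p$. Hence

$$|G(g)-G(g')|\le o(1)R .$$

Together with (11) and (12), this gives $|\rho(X,Y)-\rho(X',Y')|\le(\varepsilon/2+o(1))R$, which proves the theorem. ∎

### A.3. Proof of Corollary 2.4

Apply Theorem 2.3 to the given slicing and to the rescaled SPDSW. Since $X'$ and $Y'$ commute,

$$\rho(X,Y)\le\rho(X',Y')+\varepsilon R\le d_{LE}(X',Y')+\varepsilon R\le d_{LE}(X,Y)+2\varepsilon R .$$

The bound for measures follows from (1), applied to an optimal coupling for $W_p^{LE}$, and from Minkowski's inequality. If $\rho=d_{AI}$ on diagonal pairs, then $\rho(X,Y)$ and $d_{LE}(X,Y)$ are both within $\varepsilon R$ of $d_{LE}(X',Y')$. ∎

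### A.4. Proof of Theorem 2.5

By (2) and (3), SPDSW is admissible and has distortion at most $\Lambda(\kappa)$.

Let $k=\lfloor d/2\rfloor$ and $0<\varphi<\pi/2$. In each of $k$ mutually orthogonal planes, choose two lines at angle $\varphi$. Let $P$ project onto the sum of the first lines and $Q$ onto the sum of the second lines. The nonzero eigenvalues of $P-Q$ are $\pm\sin\varphi$, each with multiplicity $k$. By (4),

$$d_{AI}(X_P,X_Q)=2\sqrt{2k}\,\operatorname{arsinh}(\sigma\sin\varphi),\qquad d_{LE}(X_P,X_Q)=\sqrt{2k}\,\omega\sin\varphi .$$

Letting $\varphi\to0$ shows that the distortion of SPDSW is exactly $\Lambda(\kappa)$.

Now symmetrize an arbitrary admissible slicing and apply Corollary 2.4 to this pair. Since $R/\sqrt{2k}\to\omega$,

$$\liminf_{d\to\infty}D_p(d,\kappa)\ge\frac{2\operatorname{arsinh}(\sigma\sin\varphi)}{\omega(\sin\varphi+2\varepsilon)} .$$

Let $\varepsilon\to0$, and then $\varphi\to0$. ∎

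### A.5. Proof of Theorem 3.1

**An inequality on the orthogonal group.** Let $k=\lfloor d/2\rfloor\ge d/3$. We work in dimension $2k$. When $d$ is odd, we append a diagonal entry $1$ to every matrix, which preserves $d_{AI}$. For $0<\varphi<\pi$, put

$$K_0=\sum_{j=1}^k(E_{2j-1,2j}-E_{2j,2j-1}),\qquad g_\varphi=e^{\varphi K_0}=\cos\varphi\,I+\sin\varphi\,K_0 .$$

For a continuous map $\Phi$ from $O(2k)$ into a Hilbert space, define

$$\psi(g)=\mathbb E\,\|\Phi(U)-\Phi(UVgV^T)\|^2,$$

where $U,V$ are independent and Haar distributed on $O(2k)$. We claim that, for a reflection $r$,

$$\psi(g_\varphi)\le\big(k\varphi^2/2+18\big)\,\psi(r). \tag{13}$$

By the Peter–Weyl theorem and Schur's lemma, $\psi=\sum_\pi a_\pi(1-\chi_\pi)$ with $a_\pi\ge0$. It is therefore enough to treat one irreducible $\pi$.

Let $J_j=-\mathrm iL_{2j-1,2j}$. Conjugation by a coordinate reflection changes the sign of one $J_j$ and fixes the others. Thus $\tau(J_iJ_j)=0$ for $i\ne j$, and

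$$1-\chi_\pi(g_\varphi)=\tau\Big(1-\cos\Big(\varphi\sum_jJ_j\Big)\Big)\le\min\Big\{2,\frac{k\varphi^2v_\pi}2\Big\}\le\Big(\frac{k\varphi^2}2+18\Big)\frac{v_\pi}{1+9v_\pi}.$$

Lemma A.1 now gives (13).

**Displacements.** Let $P$ be a coordinate projection of rank $k$. By (7), conjugation by a reflection moves $X_P$ by at most $\sqrt2\,\omega$ in $d_{AI}$.

Put $K=VK_0V^T$ and $g=Vg_\varphi V^T$. Then $P-gPg^T=\sin\varphi\,[P,K]\,g^T$. The commutator $[P,K]$ is block off-diagonal and its blocks are contractions, so its singular values lie in $[0,1]$. Formula (4) and the concavity of $\operatorname{arsinh}$ on $[0,\infty)$ give

$$d_{AI}(X_P,gX_Pg^T)\ge2\operatorname{arsinh}(\sigma\sin\varphi)\,\|[P,K]\|_F. \tag{14}$$

Each off-diagonal entry of $K$ has second moment $1/(2k-1)$. Therefore

$$\mathbb E\|[P,K]\|_F^2=\frac{2k^2}{2k-1}\ge k .$$

Since $\|[P,K]\|_F\le\sqrt{2k}$, we also have $\mathbb E\|[P,K]\|_F\ge\sqrt{k/2}$.

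**Part 1.** Take an admissible slicing of order $2$ with distortion $D$, and let $\Phi(U)=t(UX_PU^T)-t(I)\in L^2(\lambda)$. Then $\psi(r)\le2\omega^2$, and (13) and (14) give

$$D\ge\frac{2\operatorname{arsinh}(\sigma\sin\varphi)}{\omega\sqrt{\varphi^2+36/k}} .$$

On $[0,\infty)$, both $\sin x$ and $\operatorname{arsinh}x$ are at least $x-x^3/6$. Also $1+\sigma^2\le\kappa$. Hence $\operatorname{arsinh}(\sigma\sin\varphi)\ge\sigma\varphi(1-\kappa\varphi^2/6)$.

We may assume that $6\sqrt\gamma<1$. Choose $\varphi^4=108/(k\kappa)$, so that $\varphi<\pi$ and

$$x:=\frac{\kappa\varphi^2}6=\frac{18}{k\varphi^2}=\sqrt{\frac{3\kappa}k}\le3\sqrt\gamma .$$

Then $D/\Lambda(\kappa)\ge(1-x)(1+2x)^{-1/2}\ge1-2x\ge1-6\sqrt\gamma$.

**Part 2.** For $1\le p\le2$, the square root of the $L^p$ distance embeds isometrically into a Hilbert space (Schoenberg, 1938). Given an admissible slicing with distortion $D$, we can thus choose $\Phi$ with

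$$\|\Phi(U)-\Phi(U')\|^2=\rho(UX_PU^T,U'X_PU'^T).$$

This map is continuous, and $\psi(r)\le\sqrt2\,\omega$. Take $\varphi=k^{-1/2}$, so that $\sin\varphi\ge\varphi/\sqrt2\ge d^{-1/2}$. With $y=\sigma/\sqrt d$, inequalities (13) and (14) give

$$\frac{\sqrt{2k}\,\operatorname{arsinh}y}{D}\le\frac{37}2\sqrt2\,\omega,\qquad\text{so}\qquad\frac D{\Lambda(\kappa)}\ge\frac{\sqrt{k/d}}{37}\cdot\frac{\operatorname{arsinh}y}y .$$

The claim follows because $37\sqrt3<65$, $y\le\sqrt\gamma$, and $\operatorname{arsinh}(y)/y$ is decreasing.

**Part 3.** Put $\beta=\log\gamma\ge1$ and $\alpha=\beta/\omega\in(0,1)$. Let $b(X)\in L^2(\mathbb R^d)$ be the square root of the density of $\mathcal N(0,X)$. In the notation of (6), a Gaussian integral gives

$$\langle b(X),b(Y)\rangle=\frac{\det(XY)^{1/4}}{\det((X+Y)/2)^{1/2}}=\prod_i\cosh(\ell_i/2)^{-1/2}.$$

This product is at least $e^{-d_{AI}^2/16}$, since $\cosh x\le e^{x^2/2}$. It is at most $(1+\Delta^2/4)^{-1/4}$, since $\cosh^2=1+\sinh^2$. Hence, for a universal $c_0\in(0,1)$,

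$$c_0\min\{1,\Delta(X,Y)\}\le\|b(X)-b(Y)\|\le d_{AI}(X,Y)/\sqrt8 . \tag{15}$$

Define $\Phi(X)=(\log X,\ \alpha^{-1}b(X^\alpha))$, whose kernel is (5), and let $\rho_0=\|\Phi(X)-\Phi(Y)\|$. By (2) and (15), $\rho_0\le2d_{AI}$. So $\rho_0/2$ is the ground metric of an admissible Gaussian slicing of every order. We bound $d_{AI}/\rho_0$ in two cases.

First suppose that $\Delta(X^\alpha,Y^\alpha)\le1$. The ratio $\sinh(x)/\sinh(\alpha x)$ increases with $x>0$, so the last expression in (6) gives

$$d_{AI}(X,Y)\le\Delta(X,Y)\le\frac{\sinh(\omega/2)}{\sinh(\beta/2)}\,\Delta(X^\alpha,Y^\alpha)\le2\sqrt d\,\Delta(X^\alpha,Y^\alpha)\le\frac{2\alpha\sqrt d}{c_0}\,\rho_0 .$$

Now suppose that $\Delta(X^\alpha,Y^\alpha)>1$. Then $\rho_0\ge c_0x$, where $x=\max\{d_{LE}(X,Y),1/\alpha\}$. By (3) and the monotonicity of $\operatorname{arsinh}(y)/y$,

$$\frac{d_{AI}(X,Y)}x\le2\alpha\sqrt d\,\operatorname{arsinh}\Big(\frac{\sigma}{\beta\sqrt d}\Big)\le2\alpha\sqrt d\,\log(1+e^{\beta/2})\le2\alpha\beta\sqrt d .$$

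In both cases $d_{AI}\le(2/c_0)\,\alpha\beta\sqrt d\,\rho_0$. Therefore

$$D_p(d,\kappa)\le\frac4{c_0}\cdot\frac{\beta^2\sqrt d}{\omega}.$$

Since $\Lambda(\kappa)\ge\sqrt\kappa/(2\omega)$ for $\kappa\ge2$, part 3 holds with $C=8/c_0$. ∎
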